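# ZEROS OF ACCRETIVE OPERATORS WITHOUT REFLEXIVITY: A LINEAR CHARACTERIZATION AND A NONLINEAR COUNTEREXAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far reflexivity can be weakened in the convergence theorems for zeros of accretive operators under a uniformly Gâteaux differentiable norm. We consider the resolvents and Song's two iterations, with his parameter conditions. For linear m-accretive operators, these converge strongly on every closed subspace of $E$, under every equivalent norm of this kind, if and only if every sequence of bounded fluctuation in $E$ converges weakly. Weak sequential completeness therefore suffices in the linear case. It does not suffice in the nonlinear case. We construct a space with the Schur and Radon–Nikodým properties whose norm is locally uniformly rotund and uniformly Gâteaux differentiable. It carries a Lipschitz m-accretive operator with exactly one zero for which the resolvents and both iterations fail to converge, even weakly, for every anchor outside a closed hyperplane.

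2020 *Mathematics Subject Classification.* 47H06, 47J25, 47A35, 46B20.

*Key words and phrases.* accretive operators, strong convergence, mean ergodic theorem, Schur property.

## 1. Introduction

All Banach spaces are real. An operator $A:D(A)\subset E\to2^E$ is *accretive* if $\|x-y\|\le\|x-y+r(v-w)\|$ whenever $v\in Ax$, $w\in Ay$ and $r>0$. It is *m-accretive* if, in addition, its resolvents $J_r=(I+rA)^{-1}$ are defined on all of $E$. We write UG for "uniformly Gâteaux differentiable" and LUR for "locally uniformly rotund".

The zeros of $A$ are the stationary states of $x'+Ax\ni0$. The basic approximation theorem, due to Reich [15], says that in a uniformly smooth space $J_tu$ converges strongly to a zero as $t\to\infty$, provided that a zero exists. It remains true in a reflexive space with a UG norm and the fixed point property for nonexpansive mappings; see Takahashi and Ueda [19]. Song [16] introduced the iterations

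$$x_{n+1}=\alpha_nu+\beta_nx_n+(1-\alpha_n-\beta_n)J_{r_n}x_n,\tag{1.1}$$

$$x_{n+1}=\beta_nx_n+(1-\beta_n)J_{r_n}(\alpha_nu+(1-\alpha_n)x_n).\tag{1.2}$$

Here $\alpha_n,\beta_n\in(0,1)$, with $\alpha_n+\beta_n\le1$ in (1.1), and

(C1) $\alpha_n\to0$;  (C2) $\sum\alpha_n=\infty$;  (C3) $0<\liminf\beta_n\le\limsup\beta_n<1$;

(C4) $r_n>0$, $\liminf r_n>0$ and $r_n/r_{n+1}\to1$.

He proved strong convergence in reflexive spaces with a UG norm that are strictly convex or have the fixed point property. In [16, Remark 1] he noted that it was unknown whether the first alternative implies the second. A recent preprint of OpenAI [13] proves the fixed point property for all reflexive spaces. An extension to weakly compact convex sets in spaces with the Radon–Nikodým property is discussed in [4]. Thus only two assumptions on the space remain in Song's theorems: a UG norm and reflexivity.

The purpose of this paper is to examine reflexivity. Fonf, Lin and Wojtaszczyk [7] showed that $E$ is reflexive if and only if all power-bounded operators on all its closed subspaces are mean ergodic. Equivalently, all linear contractions on these subspaces are mean ergodic under all equivalent norms. Theorem 3.1 finds the exact condition when only UG norms are admitted. That condition holds in every weakly sequentially complete space.

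Reich's theorem is a nonlinear form of the mean ergodic theorem, so one might expect it to extend in the same way. Our main result, Theorem 4.2, shows that it does not. The counterexample satisfies every hypothesis of [16, Theorems 3.2 and 3.4] except reflexivity, and in its space every weakly Cauchy sequence converges in norm. On this one space, with one norm, the algorithms converge for all linear m-accretive operators and diverge for a nonlinear one.

The construction uses Lipschitz-free spaces, ideas of Godefroy and Kalton [8, 11], and the compact reduction method of [2, 3]. A related gap between linear and Lipschitz structure appears in [14], where a space without a linear copy of $c_0$ is shown to contain a bi-Lipschitz copy. Our proofs do not depend on [4, 13, 14].

## 2. Preliminaries and basic results

The resolvents of an m-accretive operator are nonexpansive, have fixed point set $A^{-1}0$, and satisfy

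$$J_sx=J_t\Big(\frac ts x+\Big(1-\frac ts\Big)J_sx\Big)\qquad(s,t>0).\tag{2.1}$$

**Lemma 2.1** (Suzuki [17]). *Let $\{x_n\}$ and $\{y_n\}$ be bounded sequences in a Banach space with $x_{n+1}=\beta_nx_n+(1-\beta_n)y_n$, where* (C3) *holds. If $\limsup(\|y_{n+1}-y_n\|-\|x_{n+1}-x_n\|)\le0$, then $\|x_n-y_n\|\to0$.*

For a convex function $\Gamma$, put
$$\Delta_\Gamma(x,y)=\tfrac12\Gamma(x)+\tfrac12\Gamma(y)-\Gamma\big(\tfrac{x+y}2\big)\ge0.$$
A norm is LUR if $\Delta_{\|\cdot\|^2}(z,z_i)\to0$ implies $z_i\to z$. Such a norm is strictly convex.

We call a continuous seminorm $p$ UG if, for each $h$,
$$\Delta_{p^2}(z+th,z-th)=o(t)\qquad(t\to0)$$
uniformly for $z$ in the unit sphere, or equivalently in the unit ball. For an equivalent norm this is the usual notion. Continuous Hilbertian seminorms are UG. The property is preserved by composition with bounded linear maps and by finite sums of squares. By dominated convergence, it also passes to $(\sum2^{-k}p_k^2)^{1/2}$ when the $p_k$ are uniformly bounded on the unit ball.

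**Lemma 2.2.** (i) (Šmulyan; see [5, Section II.6].) *The norm of $X$ is UG if and only if $\Gamma=\|\cdot\|_{X^*}^2$ has the following property:*

$$\{f_i\},\{g_i\}\text{ bounded and }\Delta_\Gamma(f_i,g_i)\to0\quad\Longrightarrow\quad f_i-g_i\to0\text{ weak}^*.\tag{2.2}$$

(ii) *Let $\Gamma:X^*\to[0,\infty)$ be convex, even, weak\* lower semicontinuous and bounded on bounded sets. Suppose that $\Gamma(0)=0$, that $\{\Gamma\le1\}$ is bounded, and that* (2.2) *holds. Then $\{\Gamma\le1\}$ is the dual ball of an equivalent UG norm on $X$.*

*Proof of* (ii). The set is a bounded, symmetric, weak\* closed convex neighborhood of $0$, so it is a dual ball. The function $\Gamma$ is Lipschitz on bounded sets and equals $1$ on the boundary of this ball. If $f_i,g_i$ lie in the ball and the norms of their midpoints tend to $1$, it follows that $\Delta_\Gamma(f_i,g_i)\to0$. Hence the dual norm is weak\* uniformly rotund, and Šmulyan's theorem applies. □

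**Lemma 2.3.** *Let $(X,N)$ be a separable Banach space and $p$ a UG seminorm with $p(z)<N(z)$ for all $z\ne0$. Then $X$ has an equivalent LUR and UG norm such that $p(z)<\|z\|\le N(z)$ for all $z\neq0$.*

*Proof.* We first recall why norms that are both LUR and UG are dense (compare [10]). By Kadec's theorem, $X$ has an equivalent LUR norm. Adding a small multiple of its square to $N^2$ gives an LUR norm $\nu$ close to $N$. Let $\{h_j\}$ be dense in the unit ball. Applying Lemma 2.2 to $\nu^*(f)^2+\delta\sum2^{-j}f(h_j)^2$ for small $\delta$ gives UG norms $\nu_i$, all close to $\nu$, that tend to $\nu$ uniformly on bounded sets. Then $(\sum2^{-i}\nu_i^2)^{1/2}$ is UG and LUR.

We may therefore choose LUR and UG norms $N_k$ with $(1-2^{-k})N\le N_k\le N$. Define
$$\|z\|^2=\sum_{k\ge1}2^{-k}\int_0^1\max\{p(z)^2,\gamma N_k(z)^2\}\,d\gamma .$$
This is an equivalent norm with the stated bounds.

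The function $\theta(a,b)=\int_0^1\max\{a,\gamma b\}\,d\gamma$ equals $a$ for $a\ge b$ and $(a^2+b^2)/(2b)$ for $0\le a\le b$. It is thus continuously differentiable for $b>0$. By the chain rule each $\theta(p^2,N_k^2)^{1/2}$ is UG, and so is $\|\cdot\|$.

Suppose that $z\ne0$ and $\Delta_{\|\cdot\|^2}(z,z_i)\to0$. Choose $k$ with $N_k(z)>p(z)$. Along a subsequence, the defect $\Delta$ of the $k$-th integrand tends to zero for almost every $\gamma$. Fix such a $\gamma$ with $\sqrt\gamma N_k(z)>p(z)$, and put $m=\max\{p,\sqrt\gamma N_k\}$. Both $m(z_i)$ and $m((z+z_i)/2)$ tend to $m(z)$, whereas
$$\limsup p\big(\tfrac{z+z_i}2\big)\le\tfrac12\big(p(z)+m(z)\big)<m(z).$$
Hence $N_k((z+z_i)/2)\to N_k(z)$ and $\limsup N_k(z_i)\le N_k(z)$. Since $N_k$ is LUR, this subsequence converges to $z$. The argument applies to every subsequence, so $\|\cdot\|$ is LUR. □

A space has the *Schur property* if its weakly null sequences are norm null. It is then weakly sequentially complete. A space has the *Radon–Nikodým property* if and only if its uniformly bounded martingales converge in $L^1$; see [6, Chapter V].

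To treat both properties together, call a sequence of $X$-valued random variables a *test sequence* if it is a uniformly bounded martingale or a weakly null sequence of constants. Then $X$ has both properties exactly when all its test sequences converge in $L^1$. Bounded operators preserve test sequences, and compact operators send them to $L^1$-convergent sequences.

**Lemma 2.4.** *If $\{z_i\}$ is a test sequence in an $\ell_1$-sum $(\bigoplus_kX_k)_1$, then*
$$\lim_{l\to\infty}\sup_i\mathbb E\sum_{k>l}\|z_i(k)\|=0.$$

*Proof.* For a martingale, $\mathbb E\|z_i(k)\|$ increases with $i$, so $\sum_k\sup_i\mathbb E\|z_i(k)\|<\infty$.

If the assertion failed for a weakly null sequence, there would be $\varepsilon>0$, a subsequence $\{z_{i_m}\}$ and disjoint finite sets $I_m$ with $\sum_{k\in I_m}\|z_{i_m}(k)\|>\varepsilon$. Norming functionals on these blocks define an operator into $\ell_1$ under which the subsequence is not norm null. This contradicts the Schur property of $\ell_1$. □

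Let $M$ be a metric space with base point $0$. The *Lipschitz-free space* $\mathcal F(M)$ is the closed span of the evaluations $\delta(m)$ in $\mathrm{Lip}_0(M)^*$. The map $\delta$ is an isometry. Every Lipschitz map from $M$ to a Banach space that vanishes at $0$ extends to a bounded operator on $\mathcal F(M)$. For $L\subset M$, the closed span $\mathcal F(L)$ of $\delta(L)$ is the free space of $L\cup\{0\}$. See [8] for these facts. We write $[L]_\eta=\{m:d(m,L)\le\eta\}$.

The next lemma is a version of compact reduction. Its proof follows Kalton [11] and [2, 3].

**Lemma 2.5.** *Let $M$ be bounded and complete, and let $K$ be a bounded operator from $\mathcal F(M)$ to a Banach space. Suppose that for each compact $D\subset M$ there is $\eta>0$ such that $K$ is compact on $\mathcal F([D]_\eta)$. Then $K$ sends test sequences to $L^1$-convergent sequences.*

*Proof.* A Lipschitz function $\theta:M\to[0,1]$ acts on $\mathcal F(M)$ by $\delta(m)\mapsto\theta(m)\delta(m)$, with norm at most $1+\operatorname{diam}(M)\operatorname{Lip}\theta$. Let $\{\mu_i\}$ be a test sequence.

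Step 1. *Given $\varepsilon,\eta>0$, there is a finite set $L\ni0$ such that $\chi_L=\min\{1,(2-d(\cdot,L)/\eta)^+\}$ satisfies $\sup_i\mathbb E\|\mu_i-\chi_L\mu_i\|\le\varepsilon$.*

Suppose not. Put $C=1+4\operatorname{diam}(M)/\eta$ and $L_0=\{0\}$. Inductively choose $i_k$ with $\mathbb E\|(1-\chi_{L_{k-1}})\mu_{i_k}\|>\varepsilon$. Then choose a finite $L_k\supset L_{k-1}$ such that $\mu_{i_k}$ is within $\varepsilon/(4C)$ in $L^1$ of an $\mathcal F(L_k)$-valued variable. Set
$$L_k'=L_k\setminus[L_{k-1}]_\eta,\qquad \theta_k=(1-\chi_{L_{k-1}})\big(1-3d(\cdot,L_k')/\eta\big)^+.$$
Since $\theta_k=1-\chi_{L_{k-1}}$ on $L_k$, we have $\mathbb E\|\theta_k\mu_{i_k}\|>\varepsilon/2$.

The $\theta_k$ have disjoint supports. A finite sum of disjointly supported $C$-Lipschitz functions is $2C$-Lipschitz, so duality gives $\sum_k\|\theta_k\mu\|\le2C\|\mu\|$. The test sequence $\{(\theta_k\mu_i)_k\}_i$ now contradicts Lemma 2.4.

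Step 2. Apply Step 1 repeatedly. At stage $l$, use $\varepsilon2^{-l}$, $\eta=1/l$, and the test sequence obtained by multiplying $\{\mu_i\}$ by the previous cutoffs. Let $L^{(l)}$ be the resulting finite set, and let $\Pi_l$ be the product of the first $l$ cutoffs. Then $\sup_i\mathbb E\|\mu_i-\Pi_l\mu_i\|\le\varepsilon$. Also, $\Pi_l$ takes values in $\mathcal F(C_l)$, where $C_l=\bigcap_{j\le l}[L^{(j)}]_{2/j}$.

The set $D=\bigcap_lC_l$ is compact. Any sequence with $l$-th term in $C_l$ is totally bounded and has a cluster point in $D$. So each $[D]_\eta$ contains $C_l$ for large $l$, and $K\Pi_l$ is compact for large $l$. Thus $\{K\mu_i\}$ is uniformly within $\varepsilon\|K\|$ of an $L^1$-convergent sequence. Since $\varepsilon$ is arbitrary, it converges. □

## 3. The strong convergence of iterations for linear operators

A bounded sequence $\{s_n\}$ in $E$ has *bounded fluctuation* if for each $\varepsilon>0$ there is an integer $m(\varepsilon)$ with the following property. Whenever $\|f\|\le1$ and
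$$k_1<l_1\le k_2<l_2\le\dots\le k_m<l_m,\qquad|f(s_{l_i}-s_{k_i})|\ge\varepsilon\quad(1\le i\le m),$$
we have $m\le m(\varepsilon)$. Such a sequence is weakly Cauchy. The notion is unchanged by renorming and passes to subsequences. Related bounds occur in the study of Baire-one functions by Haydon, Odell and Rosenthal [9].

**Theorem 3.1.** *For a Banach space $E$ the following are equivalent. In* (b)–(d), *$Y$ ranges over the closed subspaces of $E$, equipped with any equivalent UG norm.*

(a) *Every sequence of bounded fluctuation in $E$ converges weakly.*

(b) *For every linear m-accretive $A$ on $Y$ and every $u\in Y$, $J_tu$ converges strongly to a zero of $A$ as $t\to\infty$.*

(c) *For every such $A$, all $u,x_1\in Y$ and all parameters satisfying* (C1)–(C4), *both* (1.1) *and* (1.2) *converge strongly to a zero of $A$.*

(d) *The Cesàro means of every linear contraction on $Y$ converge strongly.*

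*The limits in* (b) *and* (c) *coincide. In particular,* (b)–(d) *hold when $E$ is weakly sequentially complete.*

*Proof.* For linear $A$, (2.1) reads $(s-t)J_tJ_s=sJ_s-tJ_t$. The resolvents therefore commute, and

$$(s-t)(I-J_t)J_s=t(J_t-J_s),\qquad s(I-J_t)J_s=tJ_t(I-J_s).\tag{3.1}$$

Step 1. *If the norm of $Y$ is UG, then $\{J_nu\}$ has bounded fluctuation.*

Let $\|f\|\le1$ and $f_t=J_t^*f$. For $t<s$, (3.1) gives $f_t-f_s=(s/t-1)(I-J_t^*)f_s$. Since $\|J_t^*\|\le1$,
$$\|f_s+\lambda(f_t-f_s)\|\ge\|f_s\|\qquad(\lambda\ge0).$$
Taking $\lambda=1$ shows that $\|f_t\|$ is nonincreasing. Taking $\lambda=1/2$ gives
$$\Delta_{\|\cdot\|^2}(f_t,f_s)\le\tfrac12\big(\|f_t\|^2-\|f_s\|^2\big).$$
By Lemma 2.2(i), there is $\delta=\delta(u,\varepsilon)>0$ such that the left side is at least $\delta$ whenever $|f(J_tu-J_su)|\ge\varepsilon$. Summing, this can happen on at most $1/(2\delta)$ nonoverlapping intervals $[t,s]$.

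Step 2. (a) *implies* (b), *and* (b) *implies* (d).

Let $q$ be the weak limit of $J_nu$. By (3.1), $\|(I-J_t)J_s\|\to0$ as $s\to\infty$ for each $t$. Hence $J_tq=q$. For the same reason, the closed subspace $Y_0=\{y:J_sy\to0\}$ contains every $u-J_nu$. It thus contains $u-q$, which proves (b).

Now assume (b), and let $A=I-T$ for a linear contraction $T$. Then $Y=\ker A+Y_0$. Moreover $Y_0\subset\overline{R(A)}$, because $y-J_ty=tAJ_ty$. The Cesàro means of $T$ converge on $\ker A$ and on $\overline{R(A)}$, which proves (d).

Step 3. (b) *implies* (c).

We obtain asymptotic regularity as in [16]. Both iterations are bounded and have the form $x_{n+1}=\beta_nx_n+(1-\beta_n)y_n$ with $\|y_n-J_{r_n}x_n\|\to0$. Since $\|J_t-J_s\|\le2|1-t/s|$, Lemma 2.1 gives $\|x_n-J_{r_n}x_n\|\to0$. By (3.1), for every $t>0$,
$$\|(I-J_t)x_n\|\le(2+t/r_n)\|x_n-J_{r_n}x_n\|\to0.$$

If $x_1=u$, then $x_n=W_nu$, where $W_n$ is a linear contraction that commutes with the resolvents and fixes $A^{-1}0$. Thus $W_n(I-J_t)y\to0$ for all $y$ and $t$. Each $y\in Y_0$ is the limit of $(I-J_t)y$, so $W_ny\to0$ on $Y_0$. Consequently $W_nu\to\lim_tJ_tu$.

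Changing $x_1$ does not affect the limit. Indeed, at step $n$ the distance between two runs is multiplied by at most $1-\alpha_n(1-\beta_n)$.

Step 4. *If* (a) *fails, then* (b), (c) *and* (d) *fail.*

Let $\{s_n\}$ have bounded fluctuation and no weak limit. Its weak\* limit in $E^{**}$ is nonzero, so $f_0(s_n)\to1$ for some $f_0\in E^*$. Passing to a subsequence, we may assume that $\{s_n\}$ is basic [1, Section 1.5] and that $\sum|f_0(s_n)-1|<\infty$. On its closed span $Y$, the functional $\sigma=f_0-\sum(f_0(s_n)-1)s_n^*$ is bounded and satisfies $\sigma(s_n)=1$.

Let $P_n$ be the basis projections, and put
$$R_ny=\sigma(P_ny)s_n+y-P_ny,\qquad T=\sum_{n\ge1}2^{-n}R_n.$$
The $R_n$ are uniformly bounded, and $R_ns_k=s_{\max(n,k)}$. Clearly $\sigma T=\sigma$. If $a_k$ is the first nonzero coefficient of $y$, the $k$-th coefficient of $Ty$ is $(1-2^{-k})a_k$. So $T$ fixes only $0$.

We construct a UG norm for which every $R_n$ is a contraction. For a real sequence $\psi$ and for $f\in Y^*$, put
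$$V(\psi)=\sum_k|\psi_{k+1}-\psi_k|+\sqrt{1+\psi_1^2}-1,\qquad
\Gamma_j(f)=\min\Big\{V(\psi):\sup_k|\psi_k-f(s_k)|\le\frac1j\Big\}.$$
One admissible $\psi$ is obtained by keeping a value of $f(s_k)$ until this sequence has moved by more than $1/j$, and then updating it. By bounded fluctuation, the number of updates is bounded for $f$ in a bounded set. Thus $\Gamma_j$ is bounded on bounded sets. The sublevel sets of $V$ are compact in $\mathbb R^{\mathbb N}$, so the minimum is attained and $\Gamma_j$ is weak\* lower semicontinuous. It is also convex and even.

Replacing $\psi_k$ by $\psi_{\max(n,k)}$ does not increase $V$, because $\sqrt{1+t^2}$ is $1$-Lipschitz. Therefore $\Gamma_j(R_n^*f)\le\Gamma_j(f)$. Choose $c_j>0$ with $c_j\Gamma_j\le2^{-j}$ on the ball of radius $j$, and set
$$\Gamma(f)=\sup_n\|R_n^*f\|^2+\sum_k2^{-k}f(s_{k+1}-s_k)^2+\sum_jc_j\Gamma_j(f).$$
Then $\Gamma(R_n^*f)\le\Gamma(f)$. Also $\Gamma(f)\ge\|f\|^2$, since $R_1=I$.

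Let $\{f_i\},\{g_i\}$ be bounded with $\Delta_\Gamma(f_i,g_i)\to0$. The second term of $\Gamma$ gives $(f_i-g_i)(s_{k+1}-s_k)\to0$ for every $k$. Fix $j$, and let $\psi^i,\varphi^i$ be minimizers for $\Gamma_j(f_i)$ and $\Gamma_j(g_i)$. Then
$$\Delta_V(\psi^i,\varphi^i)\le\Delta_{\Gamma_j}(f_i,g_i)\to0.$$
Strict convexity of $\sqrt{1+t^2}$ gives $\psi_1^i-\varphi_1^i\to0$. Hence $\limsup_i|(f_i-g_i)(s_1)|\le2/j$ for every $j$, and (2.2) follows.

By Lemma 2.2, $Y$ has an equivalent UG norm for which all $R_n$, and hence $T$, are contractions. Take $A=I-T$ and $u=x_1=s_1$. The functional $\sigma$ equals $1$ along the resolvents, the iterations and the Cesàro means. None of them can converge to the only fixed point $0$. A limit of the Cesàro means would be a fixed point, so (b), (c) and (d) all fail. □

## 4. The divergence of iterations for a nonlinear operator

We start from a linear contraction on $c_0$ that is not mean ergodic. We then perturb it so that it can be lifted to a Schur space. Some perturbation is unavoidable: by [8], a quotient map onto $c_0$ with a Lipschitz right inverse has a linear one. The next proposition provides a lifting with a variable error $\rho$.

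Let $M=c_0\times[0,\infty)$, with the maximum norm and base point $0=(0,0)$.

**Proposition 4.1.** *There is a map $G:M\to c_0$ with $G(y,0)=y$ and*

$$|G(y,\rho)_j-G(y',\rho')_j|\le|y_j-y_j'|+|\rho-\rho'|\qquad(j\ge1)\tag{4.1}$$

*that has the following property. Let $Z\subset M$ be bounded and closed, with $Z\cap\{\rho=0\}=\{0\}$. Then there are a separable Banach space $X$ with the Schur and Radon–Nikodým properties, a bounded linear $B:X\to c_0$ and a Lipschitz $\Phi:Z\to X$ such that $\Phi(0)=0$ and $B\Phi=G$ on $Z$.*

*Proof.* Step 1. *Construction of $G$.*

Let $\zeta_{n,j}$ ($n\ge1$, $j\ge0$) be independent random variables with a common $C^\infty$ density $\kappa$ supported in $[-1,1]$. Put
$$\varepsilon_n=2^{-n-3},\qquad\Lambda_n=1+\varepsilon_n\zeta_{n,0},\qquad\xi_n=(\zeta_{n,j}/j)_{j\ge1}\in c_0.$$
Let $(\Theta_sy)_j=\operatorname{sgn}(y_j)(|y_j|-s)^+$. Define random self-maps of $M$ by
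$$F_n(y,\rho)=\big(\Theta_{\varepsilon_n\rho}\,y+\varepsilon_n\Lambda_n\rho\,\xi_n,\ \Lambda_n\rho\big).$$

Every product of distinct $\Lambda_i$ lies in $[1/2,2]$. Thus $F_n\circ\dots\circ F_l$ has the form $(Y(y,\rho),\Lambda\rho)$, where $\Lambda\in[1/2,2]$ and $Y(y,0)=y$. For two inputs, the factor $F_i$ increases the difference in each $y$-coordinate by at most $4\varepsilon_i|\rho-\rho'|$. Hence $Y$ satisfies (4.1), and the composition is $2$-Lipschitz.

Since $\|F_l(y,\rho)-(y,\rho)\|\le3\varepsilon_l\rho$, these compositions converge as $l\to\infty$ to a random map $\widehat F_n$ with the same properties. Put
$$g_n(m)=\mathbb E\,\delta(\widehat F_nm)\in\mathcal F(M).$$
This map is $2$-Lipschitz and vanishes at $0$. Let $K_n$ be the operator on $\mathcal F(M)$ with $K_n\delta(m)=\mathbb E\,\delta(F_nm)$. By independence,

$$g_n=K_ng_{n+1}.\tag{4.2}$$

Let $b:\mathcal F(M)\to c_0$ be the operator with $b\,\delta(y,\rho)=y$. Then $G=bg_1$ satisfies (4.1) and $G(y,0)=y$.

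Step 2. *Construction of $X$.*

For $k\in\mathbb Z$ put $\lambda_k(m)=(1-|\log_2\|m\|-k|)^+$, with $\lambda_k(0)=0$. These functions sum to $1$ away from $0$. Define
$$\Phi(m)=\big(2^{-n}\lambda_k(m)g_n(m)\big)_{n\ge1,\,k\in\mathbb Z}$$
in the $\ell_1$-sum of copies of $\mathcal F(M)$. For $0<\|m'\|\le\|m\|$,
$$\sum_k\|\lambda_k(m)g_n(m)-\lambda_k(m')g_n(m')\|\le2\|m-m'\|+4\|m'\|\log_2\frac{\|m\|}{\|m'\|}\le8\|m-m'\|.$$
Also $\|\Phi(m)\|\le2\|m\|$, so $\Phi$ is Lipschitz. Let $X$ be the closed span of $\Phi(Z)$, and put $Bz=2\sum_kb\,z(1,k)$. Then $X$ is separable and $B\Phi=G$.

Let $M_k$ be the closure of the set of all $(y',\rho')$ such that
$$\|y'-y\|_\infty\le\rho,\qquad\rho/2\le\rho'\le2\rho$$
for some $(y,\rho)\in Z$ of norm at least $2^{k-1}$. The set $M_k$ is bounded. It contains no point $(y',0)$, since such a point would belong to $Z$ and have norm at least $2^{k-1}$. By Step 1 and (4.2), every $z\in X$ satisfies

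$$z(n,k)\in\mathcal F(M_k),\qquad z(n,k)=2K_nz(n+1,k).\tag{4.3}$$

Step 3. *The restriction of $K_n$ satisfies the hypothesis of Lemma 2.5 on $M_k\cup\{0\}$.*

Let $D\subset M_k\cup\{0\}$ be compact. The point $0$ is isolated in $M_k\cup\{0\}$, and $\rho>0$ on $M_k$. Hence there are $\eta,\rho_0>0$ and an integer $d$ such that every $(y,\rho)\in D':=[D]_\eta\setminus\{0\}$ satisfies
$$\rho\ge\rho_0,\qquad|y_j|\le\varepsilon_n\rho_0\quad(j>d).$$
The Lipschitz map $(y,\rho)\mapsto(\Theta_{\varepsilon_n\rho}y,\rho)$ therefore sends $D'$ into a finite-dimensional box $Q=[-R,R]^d\times[\rho_0,R]$.

Let $f$ be in the unit ball of $\mathrm{Lip}_0(M)$. On $D'$ we have $(K_n^*f)(y,\rho)=h_f(\Theta_{\varepsilon_n\rho}y,\rho)$, where
$$h_f(w,\rho)=\int\bar f(w',\rho')\,\frac1{\varepsilon_n\rho}\kappa\Big(\frac{\rho'-\rho}{\varepsilon_n\rho}\Big)\prod_{j\le d}\frac j{\varepsilon_n\rho'}\kappa\Big(\frac{j(w_j'-w_j)}{\varepsilon_n\rho'}\Big)\,dw'\,d\rho'.$$
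Here $\bar f(w',\rho')=\mathbb Ef(w'+\varepsilon_n\rho'\xi_n^{>d},\rho')$, and $\xi_n^{>d}$ is $\xi_n$ with its first $d$ coordinates set to zero.

For $(w,\rho)\in Q$, the integration takes place over a fixed compact set on which $\rho'\ge\rho_0/2$. On that set the functions $\bar f$ are uniformly bounded. Differentiating under the integral shows that the $h_f$ are bounded in $C^2(Q)$, hence relatively compact in $C^1(Q)$.

Since $D'$ has positive distance from $0$, the restrictions of the functions $K_n^*f$ are relatively compact in $\mathrm{Lip}_0(D'\cup\{0\})$. By Schauder's theorem, $K_n$ is compact on $\mathcal F([D]_\eta)$.

Step 4. Let $\{z_i\}$ be a test sequence in $X$. By (4.3), Step 3 and Lemma 2.5, each coordinate $\{z_i(n,k)\}_i$ converges in $L^1$. By Lemma 2.4, so does $\{z_i\}$. Hence $X$ has both properties. □

**Theorem 4.2.** *There are a separable Banach space $E$, a mapping $T:E\to E$ and a nonzero $\ell\in E^*$ with the following properties.*

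(i) *$E$ has the Schur and Radon–Nikodým properties, and its norm is LUR and UG.*

(ii) *$T0=0$ and $\|Tx-Ty\|<\|x-y\|$ for $x\ne y$. Thus $A=I-T$ is Lipschitz and m-accretive, $D(A)=E$, and $A^{-1}0=\{0\}$.*

(iii) *Let $\ell(u)\ne0$. Then no sequence $\{J_{t_n}u\}$ with $t_n\to\infty$ converges weakly. Moreover, for every $x_1\in E$ and all parameters satisfying* (C1)–(C4), *neither* (1.1) *nor* (1.2) *converges weakly.*

*Proof.* Step 1. *A UG norm and a linear contraction on $c_0$.*

For $x\in c_0$, use the convention $x_0=x_1$ and put
$$(Px)_j=\tfrac23x_{j-1}+\tfrac13x_{j+1}\qquad(j\ge1).$$
The matrix $(P_{ij})$ is stochastic, with invariant probability $\pi_j=2^{-j}$. On $\ell_1=c_0^*$ define
$$\Gamma(f)=\sum_j\Big(\sqrt{\pi_j^2+f_j^2}-\pi_j\Big).$$
Then $\|f\|_1-1\le\Gamma(f)\le\|f\|_1$. Strict convexity of each summand gives (2.2). The Euclidean triangle inequality gives
$$\sqrt{\pi_j^2+(P^*f)_j^2}\le\sum_iP_{ij}\sqrt{\pi_i^2+f_i^2},$$
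so $\Gamma(P^*f)\le\Gamma(f)$. By Lemma 2.2 there is a UG norm $|\cdot|_0$ on $c_0$, with $\|x\|_\infty\le|x|_0\le2\|x\|_\infty$, for which $P$ is a contraction.

Set $\|x\|_\pi^2=\sum\pi_jx_j^2$ and
$$|x|^2=|x|_0^2+\|x\|_\pi^2,\qquad q(x)^2=\|x\|_\pi^2-\|Px\|_\pi^2=\frac29\sum_j\pi_j(x_{j+1}-x_{j-1})^2.$$
Both $|\cdot|_0$ and $|\cdot|$ are lattice norms: decreasing the absolute values of coordinates does not increase them. The norm $|\cdot|$ is UG, and

$$|x|\le3\|x\|_\infty,\qquad|Px|^2+q(x)^2\le|x|^2.\tag{4.4}$$

If $q(x)=0$, then $x$ is constant, so $x=0$. Hence
$$p_0(x)^2=|x|^2-\tfrac12q(x)^2=|x|_0^2+\tfrac12\|x\|_\pi^2+\tfrac12\|Px\|_\pi^2$$
defines an equivalent UG norm with $p_0(x)<|x|$ for $x\ne0$.

Step 2. *A nonlinear perturbation of $P$.*

Let $H$ truncate each coordinate to $[-1,1]$. Put
$$a(x)=\frac{\min\{q(x),1\}}{36},\qquad\rho(x)=a(x)^2,\qquad Sx=(1-\rho(x))\,G(HPx,\rho(x)).$$
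We claim that

$$|Sx-Sx'|\le p_0(x-x').\tag{4.5}$$

Write $z=x-x'$, and assume $a=a(x)\ge a(x')$. Then $0\le\rho(x)-\rho(x')\le a\,q(z)/18$. Changing one argument of $G$ at a time, (4.1) and the lattice property give
$$|G(HPx,\rho(x))-G(HPx',\rho(x'))|\le|Pz|+3\big(\rho(x)-\rho(x')\big).$$
Also $|G(HPx',\rho(x'))|\le6$. Therefore, by the Cauchy–Schwarz inequality,
$$|Sx-Sx'|\le(1-a^2)|Pz|+\tfrac12a\,q(z)\le\big((1-a^2)^2+a^2\big)^{1/2}\big(|Pz|^2+\tfrac14q(z)^2\big)^{1/2}.$$
The first factor is at most $1$, so (4.5) follows from (4.4).

Step 3. *The space $E$ and the mapping $T$.*

Let $Z$ be the closure of the bounded set $\{(HPx,\rho(x)):x\in c_0\}$, which contains $0$. Suppose that $\rho(x^i)\to0$. Then $x^i_{j+1}-x^i_j\to0$ for each $j$, and the same holds for $Px^i$ and $HPx^i$. So if $(y,0)\in Z$, then $y$ is constant, and hence $y=0$.

Proposition 4.1 now supplies $X$, $B$ and $\Phi$. The map $\Psi(x)=\Phi(HPx,\rho(x))$ is Lipschitz from $c_0$ to $X$, with $\Psi(0)=0$ and $B\Psi=S$. Put $T=\Psi B$, so that $T0=0$ and $BT=SB$.

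Choose $\varepsilon>0$ with $\varepsilon\|\Psi x-\Psi x'\|_X\le p_0(x-x')$ for all $x,x'$. Define
$$N(z)=\max\{|Bz|,\varepsilon\|z\|_X\},\qquad p(z)=p_0(Bz).$$
Then $p$ is UG, and $p(z)<N(z)$ for $z\ne0$. Let $E$ be $X$ with the norm given by Lemma 2.3. By (4.5), for $z\ne z'$,
$$\|Tz-Tz'\|\le N(Tz-Tz')\le p(z-z')<\|z-z'\|.$$
This proves (i) and (ii).

Step 4. *A convex function that the resolvents do not increase.*

Let $v_n=((1-j/n)^+)_{j\ge1}$. We have $\|Pv_n-v_n\|_\infty\le1/n$ and $q(v_n)\to0$. Hence $|S(\pm v_n)\mp v_n|\to0$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$, and put
$$g(z)=\lim_{\mathcal U}|Bz-v_n|\qquad(z\in E).$$
This function is nonnegative, convex and Lipschitz. By (4.5), $g(Tz)\le g(z)$. Since $J_tz=(z+tTJ_tz)/(1+t)$, convexity gives

$$g(J_tz)\le g(z)\qquad(t>0).\tag{4.6}$$

Using $-v_n$, the same conclusions hold for $z\mapsto g(-z)$.

The norm $|\cdot|$ is UG, and $1/2\le|v_n|\le3$ for $n\ge2$. Thus $g$ has a Gâteaux derivative $\ell\in E^*$ at $0$. To see that $\ell\ne0$, let $e_1$ be the first unit vector of $c_0$. For $n\ge2$ the lattice property gives $|v_n-e_1/2|_0\le|v_n|_0$, while
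$$\|v_n\|_\pi^2-\|v_n-e_1/2\|_\pi^2\to\tfrac38.$$
Hence $u_0=\Psi(e_1/2)$ satisfies
$$g(u_0)=\lim_{\mathcal U}|S(e_1/2)-Sv_n|\le\lim_{\mathcal U}|e_1/2-v_n|<g(0).$$
By convexity, $\ell(u_0)<0$.

Step 5. *Proof of* (iii).

Let $\ell(u)\ne0$. Replacing $g(z)$ by $g(-z)$ if necessary, we find $\lambda\in(0,1)$ with $g(\lambda u)<g(0)$. There are then $c>0$ and a neighborhood $W$ of $0$ such that

$$g(\alpha u+(1-\alpha)z)\le g(z)-c\alpha\qquad(z\in W,\ 0\le\alpha\le\lambda).\tag{4.7}$$

Indeed, continuity gives this for $\alpha=\lambda$, and convexity gives it for smaller $\alpha$. By the Schur property, it is enough to exclude strong convergence.

Let $v=J_tu$. By (2.1), $v=J_{\lambda t}(\lambda u+(1-\lambda)v)$. So (4.6) and (4.7) show that $v\notin W$. On the other hand, $AJ_tu=(u-J_tu)/t\to0$. A limit of $J_{t_n}u$ would therefore be the zero $0$, which is impossible.

Suppose next that (1.1) or (1.2) converges strongly to $x$. By (C1) and (C3), $J_{r_n}x\to x$. By (C4), $AJ_{r_n}x=(x-J_{r_n}x)/r_n\to0$. Thus $x=0$. For (1.2) and large $n$, (4.6) and (4.7) give
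$$g(x_{n+1})\le g(x_n)-c\alpha_n(1-\beta_n).$$
For (1.1), write $x_{n+1}=\alpha_nu+(1-\alpha_n)w_n$, where $w_n$ is a convex combination of $x_n$ and $J_{r_n}x_n$. Then $w_n\to0$ and $g(w_n)\le g(x_n)$. So, for large $n$,
$$g(x_{n+1})\le g(x_n)-c\alpha_n.$$
In both cases (C2) and (C3) force $g(x_n)\to-\infty$, contradicting $g\ge0$. □

*Remark 1.* (i) The space of Theorem 4.2 is weakly sequentially complete. By Theorem 3.1, all linear contractions on it are mean ergodic. This includes every Gâteaux derivative of $T$.

(ii) Theorem 3.1 is a characterization for linear operators only, and its converse direction may pass to a subspace. Theorem 4.2 shows that the corresponding class of spaces for nonlinear operators is strictly smaller. We do not characterize that class.

## 5. Some applications

**Corollary 5.1.** *A Banach lattice satisfies the conditions of Theorem 3.1 if and only if it contains no isomorphic copy of $c_0$.*

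*Proof.* A Banach lattice without $c_0$ is weakly sequentially complete [12, Theorem 1.c.4]. Conversely, the vectors $s_n=e_1+\dots+e_n$ in $c_0$ have no weak limit. They have bounded fluctuation because $\sum_n|f(s_{n+1}-s_n)|\le\|f\|$. □

The *viscosity versions* of (1.1) and (1.2) replace $u$ by $f(x_n)$, where $f:E\to E$ has Lipschitz constant $k<1$.

**Theorem 5.2.** *Let $E$ and $\ell$ be as in Theorem 4.2, let $f$ be as above, and assume* (C1)–(C4).

(i) *For every linear m-accretive operator on $E$, both viscosity iterations converge strongly to a zero.*

(ii) *For the operator $A$ of Theorem 4.2, neither converges weakly if $\ell(f(0))\ne0$.*

*Proof.* (i) We use the comparison argument of Suzuki [18], as in [16, Section 4]. By Theorem 3.1, $Q=\lim_tJ_t$ exists pointwise and is nonexpansive. Let $x^*$ be the fixed point of $Qf$. The iteration $\{y_n\}$ with constant anchor $f(x^*)$ converges to $x^*$. The viscosity sequence $\{x_n\}$ satisfies
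$$\|x_{n+1}-y_{n+1}\|\le(1-(1-k)\gamma_n)\|x_n-y_n\|+k\gamma_n\|y_n-x^*\|,$$
where $\gamma_n=\alpha_n$ for (1.1) and $\gamma_n=\alpha_n(1-\beta_n)$ for (1.2). Since $\sum\gamma_n=\infty$, it follows that $x_n\to x^*$.

(ii) As in Step 5 above, a weakly convergent iteration would converge strongly to $0$. Then $f(x_n)\to u:=f(0)$. Since $g$ is Lipschitz, (4.7) holds for large $n$ with $f(x_n)$ in place of $u$ and $c/2$ in place of $c$. The same contradiction follows. □

**Corollary 5.3.** *Let $E$, $T$ and $\ell$ be as in Theorem 4.2, and let $\ell(u)\ne0$. Then Browder's path $z_\alpha=\alpha u+(1-\alpha)Tz_\alpha$ has no weak limit as $\alpha\to0^+$. Halpern's iteration $x_{n+1}=\alpha_nu+(1-\alpha_n)Tx_n$ has no weak limit for any $x_1$ and any parameters satisfying* (C1) *and* (C2).

*Proof.* The path is $z_\alpha=J_{(1-\alpha)/\alpha}u$, so Theorem 4.2(iii) applies. A weak limit of the iteration would be a strong limit and a fixed point of $T$, hence $0$. Then (4.7) would give $g(x_{n+1})\le g(Tx_n)-c\alpha_n\le g(x_n)-c\alpha_n$ for large $n$, contradicting (C2). □
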